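# The Cost of Incomplete Information in Usage-Based Price Differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service provider sells a limited resource to users with utilities $\theta u(s)$, where $u$ is a common concave function. If it observes each $\theta$, it can charge every user a personal unit price. We determine how much of this revenue an anonymous price menu can guarantee when $\theta$ is private. If demand is elastic, the guarantee is at least $1/\gamma\approx0.6767$ for every population and capacity, where $(\gamma-1)^2e^\gamma=1$. This constant is best possible over elastic utilities. For every smooth, increasing, concave $u$ with vanishing marginal utility, we characterize the optimal guarantee by an inequality of Hardy type. Whenever it is positive, it is attained by a menu that depends only on $u$ and is scaled to clear the market. For $u(s)=\ln(1+s)$ we give an exact recursive formula for the guarantee, which lies in $[4/5,5/6)$. Finally, if users have unrelated elastic utilities, menus of deterministic options are assigned at random, and capacity is met in expectation, the optimal guarantee is $1-1/e$.

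## I. Introduction

Usage-based prices both ration the capacity of a network and produce its revenue. A provider can earn more by charging different users different unit prices, but it must then know who is who. Often it can only publish one tariff and let users choose.

Li and Huang [1] studied this problem for utilities $\theta\ln(1+s)$. They solved the Complete Price differentiation ($CP$) problem under complete information. They also showed that a quantity-based menu reproduces its revenue when consecutive values of $\theta$ are far enough apart. They left open the size of the loss otherwise, and the analysis of incentive-compatible schemes with few prices. Two questions remain:

1. What fraction of the $CP$ revenue can be secured in every market without identifying users?
2. How many prices, and how much knowledge of the population, does this require?

Our contributions are the following.

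- *Elastic demand:* If utilities are multiples of one function with elastic demand, a menu always earns a fraction $1/\gamma\approx0.6767$ of the $CP$ revenue. No larger constant holds, even with lotteries (Theorem 2).
- *General common utility:* We identify the worst-case loss of each admissible $u$ (Theorem 1) and decide when it is bounded (Theorem 3). When it is bounded, knowing the population does not improve the guarantee, provided the price level can be adjusted to clear the market (Theorem 4).
- *Explicit tariffs:* If demand is elastic and its elasticity falls with quantity, two marginal prices guarantee $61.8\%$, and $J$ prices approach $1/\gamma$ (Theorem 5). In the model of [1], a tariff with increasing marginal price attains the optimal guarantee, which is at least $80\%$ (Theorem 6).
- *Unrelated elastic utilities:* For randomly assigned menus of deterministic options, with capacity met in expectation, the optimal guarantee is $1-1/e$ (Theorem 7).

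To our knowledge, the best earlier guarantee for an anonymous scheme against this benchmark is $1/2$, from a single market-clearing price. Versions of that bound for budgeted buyers appear in Dobzinski and Paes Leme [2], Caragiannis et al. [3], and Jin and Li [4]. Jin and Li exceed $1/2$ by using several prices, but their seller assigns these prices by identity. Bergemann et al. [5] obtain $1/2$ for uniform pricing without a capacity constraint, under concave profits with a common support.

Optimal menus for a known population go back to Mussa and Rosen [6] and Maskin and Riley [7]. Shen and Başar [8] studied them in networks. We use the standard incentive arguments of this literature in the rank form of Bulow and Roberts [9]. The closest distribution-free result is due to Bergemann, Heumann and Morris [10], who compare menus with total surplus. Their guarantee is sharp for constant elasticity and vanishes as the demand elasticity tends to one. With the $CP$ benchmark, one constant covers all elastic utilities. That constant was found by Gilat [11] in the study of maximal inequalities, as Section VI explains.

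## II. System Model

A provider has $S>0$ units of resource and faces $I$ groups of users. Group $i$ has size $N_i>0$, which may be any real number. Each of its users has utility $\theta_i u(s)$, where $\theta_1\ge\dots\ge\theta_I>0$. We call $(\boldsymbol N,\boldsymbol\theta,S)$ a *market*.

All utility functions are assumed *admissible*: $u$ is continuous and concave on $[0,\infty)$, $u(0)=0$, and $u'$ is continuous and positive on $(0,\infty)$ with $u'(\infty)=0$. Define
$$r(s)=s\,u'(s),\qquad r(0)=0,\qquad C=u^{-1},$$
with $C(y)=\infty$ for $y\ge\sup u$. The function $C$ is convex, and $r$ is continuous because $r\le u$.

We call $u$ *elastic* if $r$ is nondecreasing. This means that a lower unit price never reduces a user's spending. Examples are $\ln(1+s)$, $s^a$ with $0<a<1$, and
$$u_0(s)=\begin{cases}s,&s\le1,\\ 1+\ln s,&s>1.\end{cases}$$

The provider sets prices in Stage 1, and users maximize utility minus payment in Stage 2. Ties are resolved as the provider wishes. There are two information structures.

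1. **Complete information.** The provider sells $\sigma_i$ to each user of group $i$ at unit price $\theta_iu'(\sigma_i)$. Its revenue is
$$R^{cp}=\max\Big\{\sum_iN_i\theta_i r(\sigma_i):\ \boldsymbol\sigma\ge0,\ \sum_iN_i\sigma_i\le S\Big\}.$$
2. **Incomplete information.** All users see the same *menu* of quantity–payment options $(s,t)$, including $(0,0)$. Their choices must use at most $S$ in total. The supremum of the revenue is $R^{ic}$. When the payment is written as a function $T(s)$, we call the menu a *tariff*.

**Definition 1.** The *cost of incomplete information* is $\Gamma(u)=\sup R^{cp}/R^{ic}$, where the supremum is over all markets.

## III. Price Differentiation under Incomplete Information

### A. Users' Self-Selection in Stage 2

Describe an option by its utility level $y=u(s)$ and its payment $t$. The surplus $\theta y-t$ is then linear in the option.

**Lemma 1.** *Suppose options may be lotteries, and users of one group may choose differently. Then some menu with one deterministic option per group has the same expected revenue and uses no more expected resource.*

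*Proof.* Let $(y_i,t_i)$ be the average utility level and payment in group $i$, and offer $(C(y_i),t_i)$. By linearity, this option gives group $i$ its former surplus, and gives no other group more than its former surplus. By convexity of $C$, the resource used does not increase. ∎

### B. The Provider's Menu Design in Stage 1

Let $M_i=N_1+\dots+N_i$ and $M_0=0$. Place group $i$ on the ranks $(M_{i-1},M_i]$, and write $\theta(q)=\theta_i$ there.

Take an optimal $CP$ allocation. We may assume that $\sigma_i$ maximizes $r$ on $[0,\sigma_i]$, so larger quantities have weakly larger values of $r$. Let $\sigma(q)$ be the nonincreasing rearrangement of the allocation, and extend $\sigma$ and $\theta$ by zero beyond $M_I$. The rearrangement inequality gives
$$\int_0^\infty\sigma\le S,\qquad \int_0^\infty\theta\, r(\sigma)\ge R^{cp}.$$

Fix $c>0$ and define
$$G_\sigma(q)=\int_q^\infty\frac{r(\sigma(v))}{v}\,dv.$$
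For each rank $q$, consider the option with utility level and payment
$$y(q)=\frac{G_\sigma(q)}c,\qquad t(q)=\frac1c\int_q^\infty\frac{\theta(v)\,r(\sigma(v))}{v}\,dv. \tag{1}$$
A user of rank $q$ who takes option $q'$ receives
$$\frac1c\int_{q'}^\infty\big(\theta(q)-\theta(v)\big)\frac{r(\sigma(v))}{v}\,dv.$$
This is maximal, and nonnegative, at $q'=q$. By Fubini's theorem the revenue is $\frac1c\int\theta\,r(\sigma)\ge R^{cp}/c$. The quantities are finite and fit within the capacity if
$$\int_0^\infty C\big(G_\sigma(q)/c\big)\,dq\le\int_0^\infty\sigma(q)\,dq. \tag{2}$$
Lemma 1 then reduces the menu to one option per group.

The willingness to pay does not appear in (2). Nevertheless, this condition is also necessary.

**Theorem 1.** *For admissible $u$ and $c>0$, the following are equivalent:*

1. *$\Gamma(u)\le c$.*
2. *Inequality (2) holds for every nonincreasing integrable $\sigma\ge0$.*
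3. *Inequality (2) holds for every such $\sigma$ with finitely many values.*

*In that case, every market has a feasible deterministic menu earning at least $R^{cp}/c$.*

The construction above shows that 3 implies 1, and clearly 2 implies 3. Appendix A proves that 1 implies 2.

### C. The Sharp Guarantee for Elastic Demand

Let $\gamma=1.4776\ldots$ be the root in $(1,2)$ of $(\gamma-1)^2e^\gamma=1$.

**Theorem 2.** *Every elastic $u$ satisfies $\Gamma(u)\le\gamma$, and $\Gamma(u_0)=\gamma$.*

*Proof.* For $c>1$, define
$$h_c(q)=\begin{cases}e^{-1}q^{-1/c},&0<q\le e^{-c},\\ c^{-1}\ln(1/q),&e^{-c}<q<1,\\ 0,&q\ge1.\end{cases}$$
Direct calculation gives, for $q\ne1$,
$$-cq\,h_c'(q)=\max\{\mathbf 1_{q<1},h_c(q)\},\qquad \int_0^\infty h_c=\frac1c+\frac{e^{-c}}{c(c-1)}. \tag{3}$$
The integral equals $1$ for $c=\gamma$ and exceeds $1$ for $1<c<\gamma$.

Apart from finitely many points, a function $\sigma$ as in statement 3 of Theorem 1 has the form $\sum_k\beta_k\mathbf 1_{q<q_k}$ with $\beta_k>0$. Set
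$$s(q)=\sum_k\beta_k\,h_\gamma(q/q_k).$$
By (3), $\int s=\int\sigma$ and $-\gamma q\,s'\ge\max\{\sigma,s\}$ away from the points $q_k$. For $q<\max_kq_k$ it follows that
$$-\gamma q\,\frac{d}{dq}u(s(q))\ \ge\ u'(s)\max\{\sigma,s\}\ \ge\ r(\sigma).$$
The last step uses concavity when $s\le\sigma$ and elasticity when $s>\sigma$. Integration yields
$$u(s(q))\ge G_\sigma(q)/\gamma. \tag{4}$$
Thus $C(G_\sigma/\gamma)\le s$, and (2) holds with $c=\gamma$.

For $u=u_0$ and $\sigma=\mathbf 1_{q<1}$, we have $C(G_\sigma/c)=h_c$. Hence (2) fails for $1<c<\gamma$. ∎

### D. Properties

*1) General utility functions.* For an admissible $u$, define
$$\bar r(s)=\max_{0\le v\le s}r(v),\qquad \bar u(s)=\int_0^s\frac{\bar r(v)}v\,dv,\qquad \kappa(u)=\sup_{s>0}\frac{\bar u(s)}{u(s)}.$$
The number $\kappa(u)\in[1,\infty]$ measures how far $u$ is from being elastic.

**Theorem 3.** *Every admissible $u$ satisfies $\kappa(u)/2\le\Gamma(u)\le\gamma\,\kappa(u)$.*

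The proof is in Appendix B. Since $\bar u(s)\ge r(1)\ln s$, the cost is infinite whenever $u(s)=o(\ln s)$. For the family $u'(s)=(1+s)^{-a}$, it is at most $\gamma$ when $0<a\le1$ and infinite when $a>1$. The utility of [1] is the boundary case.

*2) Many links.* Suppose users have fixed, observable routes and a common elastic $u$. Apply Theorem 2 to each route, with $S$ equal to that route's load under the network's $CP$ solution. One menu per route then earns at least $1/\gamma$ of the $CP$ revenue, and no link load increases.

## IV. Pricing without Population Statistics

### A. Problem Formulation and Solution

The menu (1) depends on the population. We now fix a tariff $T$ in advance and let the provider choose only a multiplier $\lambda>0$. We say that $T$ *secures* $1/c$ if, in every market, some $\lambda T$ sells exactly $S$ and earns at least $R^{cp}/c$. Define
$$\pi_c(\theta)=\max_{\sigma\ge0}\{\theta r(\sigma)/c-\sigma\}.$$

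**Lemma 2.** *For each $\theta>0$, let $D(\theta)$ be a nonempty compact interval of optimal quantities under $T$. Suppose $D$ is nondecreasing, has a closed graph, and tends to $0$ as $\theta\to0$ and to $\infty$ as $\theta\to\infty$. If*
$$T(s)-s\ge\pi_c(\theta)\quad\text{for all }\theta>0,\ s\in D(\theta), \tag{5}$$
*then $T$ secures $1/c$.*

*Proof.* Under $\lambda T$, type $\theta$ behaves as type $\theta/\lambda$ does under $T$. By the intermediate value property, there are $\lambda$ and $s_i\in D(\theta_i/\lambda)$ with $\sum_iN_is_i=S$. For an optimal $CP$ allocation $\boldsymbol\sigma$, condition (5) gives
$$\sum_iN_i\lambda T(s_i)\ge\lambda S+\sum_iN_i\big(\theta_ir(\sigma_i)/c-\lambda\sigma_i\big)\ge R^{cp}/c.\qquad∎$$

If $T$ is convex with slopes bounded away from $0$ and $\infty$, the full set of optimal quantities has the required properties. Only (5) then needs to be checked.

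**Theorem 4.** *If $u$ is admissible and $\Gamma(u)<\infty$, some tariff depending only on $u$ secures $1/\Gamma(u)$.*

The proof in Appendix C is not constructive. The next two results give explicit tariffs.

### B. Partial Price Differentiation

A *$J$-block tariff* is a convex, piecewise linear tariff with at most $J$ marginal prices. We say that $u$ has *falling elasticity* if $\ln u'(e^x)$ is concave in $x$. All three examples in Section II have this property.

**Theorem 5.** *Let $u$ be elastic with falling elasticity, and let $J\ge2$. Some $J$-block tariff depending only on $u$ and $J$ secures $1/c_J$, where $c_J\in(1,2)$ solves*
$$(c-1)^2\Big(1+\frac c{J-1}\Big)^{J-1}=1.$$

Appendix D gives the prices and the proof. Since $(1+c/n)^n$ increases to $e^c$, the constants $c_J$ decrease to $\gamma$. We do not claim that $c_J$ is optimal for a fixed $J$.

The constant $c_2$ is the golden ratio. For $u(s)=\ln(1+s)$, the tariff charges one price for the first $c_2-1\approx0.618$ units and $c_2$ times that price afterwards.

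### C. Logarithmic Utility

For $\alpha>0$, set $a_0=\alpha$ and
$$(n+2\alpha)a_n=2a_{n-1}+\Big(\frac n2-2\Big)\sum_{k=1}^{n-1}a_ka_{n-k},\qquad n\ge1. \tag{6}$$
The first terms are
$$a_1=\frac{2\alpha}{1+2\alpha},\qquad a_2=\frac{a_1(2-a_1)}{2+2\alpha},\qquad a_3=\frac{a_2(2-a_1)}{3+2\alpha}.$$
Hence every $a_n$ is positive. Let $Z(\alpha)=\sum_{n\ge0}a_n\in(0,\infty]$.

**Theorem 6.** *For $u(s)=\ln(1+s)$,*
$$\Gamma(u)=1+\min\{\alpha>0:Z(\alpha)\ge1\},\qquad \frac65<\Gamma(u)\le\frac54.$$
*A convex tariff secures $1/\Gamma(u)$.*

The proof is in Appendix E.

**Remark 1.** In any market, a convex tariff $T$ with bounded slope can be put in the step form of [1]. Let $s_1\ge\dots\ge s_I$ be the chosen quantities and $s_{I+1}=0$. Charge the unit price $T(s_i)/s_i$ for purchases in $(s_{i+1},s_i]$, and $\sup T'$ beyond $s_1$. This menu lies above $T$ and agrees with it at each $s_i$, so it induces the same choices. Thus, for logarithmic utility, menus with rising unit prices attain the best worst-case guarantee of any menu, once their prices are allowed to differ from the $CP$ prices.

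## V. Heterogeneous Utility Functions

Now let each group have its own admissible elastic utility $u_i$. The benchmark $R^{cp}$ maximizes $\sum_iN_i\sigma_iu_i'(\sigma_i)$ subject to $\sum_iN_i\sigma_i\le S$.

Under a *randomly assigned menu*, each user receives a menu of deterministic options drawn from one common distribution, and then chooses. Revenue and resource use are measured in expectation. This describes a large population divided at random among several plans.

**Theorem 7.** *In this model, a random linear price earns at least $(1-1/e)R^{cp}$ in every market. For every $\varepsilon>0$, there is a market in which no randomly assigned menu earns more than $(1-1/e+\varepsilon)R^{cp}$.*

The proof is in Appendix F. The upper bound applies in particular to every deterministic menu. Since $1-1/e<1/\gamma$, the deterministic guarantee of Theorem 2 does not extend to unrelated utilities.

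## VI. Connections with Classical Results

In the usual taxonomy, personal unit prices are third-degree differentiation and anonymous menus are second-degree differentiation. Theorem 2 is a sharp worst-case comparison of the two.

No such comparison holds with first-degree differentiation, which extracts all surplus. Take $u(s)=\ln(1+s)$, $\theta_i=1/i$, $N_i=1$ and $S=I$. By (7) below, a menu earns at most $\ln(1+I)$. Giving $\sqrt I$ units to each of the first $\lfloor\sqrt I\rfloor$ users creates surplus of order $(\ln I)^2$.

Two cases of (2) are classical. For $u(s)=s^a$ it is the dual Hardy inequality [12], which gives $\Gamma(u)=1$. For $u_0$ it is a dual form of the Hardy–Littlewood $L\log L$ inequality, whose best constant $\gamma$ is due to Gilat [11]. The value of $\Gamma(u_0)$ is therefore a translation of his result. Theorem 2 adds that $u_0$ is the worst elastic utility.

## VII. Numerical Values

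The table lists the guaranteed shares of $R^{cp}$, rounded down. For comparison, the two-group formulas in [1] show that one linear price can earn arbitrarily close to $50\%$, even for logarithmic utility.

| Utilities | Scheme | Guarantee |
|---|---|---|
| Common, elastic, falling elasticity | 2 blocks | 61.8% |
| Common, elastic, falling elasticity | 3 blocks | 64.0% |
| Common, elastic, falling elasticity | 5 blocks | 65.6% |
| Common, elastic | General tariff | 67.6% ($1/\gamma$, sharp) |
| $\theta\ln(1+s)$ | Convex tariff | 80% (the optimum is below $5/6$) |
| Unrelated, elastic | Random price, expected capacity | 63.2% ($1-1/e$, sharp) |

## VIII. Conclusion

For a common elastic utility, hiding the users' types costs at most a factor $\gamma$ relative to personal unit prices, and this is sharp. The best guarantee for each such utility needs no population statistics beyond the market-clearing price level.

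For unrelated elastic utilities, two questions remain open. We do not know whether one deterministic menu always reaches $1-1/e$, or whether menus whose options are themselves lotteries can guarantee more.

## Appendix

### A. Proof of Theorem 1

Suppose (2) fails for some nonincreasing integrable $\sigma$. We construct a market with $R^{cp}>cR^{ic}$.

The functions $\min\{n,2^{-n}\lfloor2^n\sigma\rfloor\}$ increase to $\sigma$. Apply Fatou's lemma first to $G_\sigma$ and then to the left side of (2). It shows that (2) fails for one of these functions. So we may assume that $\sigma$ has finitely many values and support $(0,N]$. Put $S=\int\sigma$.

Choose a finite-valued nonincreasing step function $\zeta$ with $0\le\zeta\le C(G_\sigma/c)$ and $\int\zeta=S+\delta$ for some $\delta>0$. Let $\varphi=1/u'(\zeta)$ where $\zeta>0$, and $\varphi=0$ elsewhere. Then $\varphi$ is nonincreasing, and concavity gives
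$$\varphi\cdot\big(u(s)-u(\zeta)\big)\le s-\zeta\qquad\text{for all }s\ge0.$$
The function $\Theta(q)=q^{-1}\int_0^q\varphi$ is positive, nonincreasing and uniformly continuous on $(0,N]$.

Take a partition $0=M_0<\dots<M_I=N$ containing the jumps of $\sigma$. Define a market by $N_i=M_i-M_{i-1}$ and $\theta_i=\Theta(M_i)$.

By Lemma 1, it suffices to consider menus in which group $i$ chooses one option $(s_i,t_i)$. Set $(s_{I+1},t_{I+1})=(0,0)$. Self-selection gives $t_i-t_{i+1}\le\theta_i(u(s_i)-u(s_{i+1}))$. Multiplying by $M_i$ and summing, we obtain, in any market,
$$\sum_iN_it_i\le\sum_i(M_i\theta_i-M_{i-1}\theta_{i-1})\,u(s_i). \tag{7}$$
In our market the right side is $\int\varphi\,u(s)$, where $s(q)=s_i$ on group $i$. Since $\int s\le S$,
$$R^{ic}\le\int\varphi\,u(\zeta)-\delta\le\frac1c\int\varphi\,G_\sigma-\delta=\frac1c\int\Theta\,r(\sigma)-\delta.$$
The allocation $\sigma$ is feasible for $CP$, and its revenue tends to $\int\Theta\,r(\sigma)$ as the mesh tends to zero. A sufficiently fine partition therefore has $R^{cp}>cR^{ic}$. ∎

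### B. Proof of Theorem 3

First, $\bar r(s)/s$ is nonincreasing. Indeed, let $s_1<s_2$ and $\bar r(s_2)=r(v)$ with $v\le s_2$. If $v\le s_1$, then $\bar r(s_2)=\bar r(s_1)$. Otherwise,
$$\bar r(s_2)/s_2\le u'(v)\le u'(s_1)\le\bar r(s_1)/s_1.$$

*Upper bound.* If $\kappa=\kappa(u)$ is finite, then $\bar u$ is admissible and elastic. Apply (4) to $\bar u$ and use $\bar r\ge r$. This gives $\kappa\,u(s(q))\ge\bar u(s(q))\ge G_\sigma(q)/\gamma$, with $\int s=\int\sigma$. Hence (2) holds for $c=\gamma\kappa$.

*Lower bound.* Suppose $\Gamma(u)\le c$, and fix $s>0$. Let $\mu(v)$ be the smallest maximizer of $r$ on $[0,v]$, and set
$$\sigma(q)=\mu\big(\tfrac s2\min\{1,q^{-2}\}\big).$$
This function is nonincreasing and $\int\sigma\le s$. For $q\le1$,
$$G_\sigma(q)=\bar r(s/2)\ln(1/q)+\tfrac12\bar u(s/2).$$
Since $\bar u(s)\le\bar u(s/2)+\bar r(s/2)$, we get $\int_0^1G_\sigma\ge\bar u(s)/2$. Jensen's inequality and (2) give $C(\bar u(s)/(2c))\le s$. Thus $\bar u(s)\le2c\,u(s)$. ∎

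### C. Proof of Theorem 4

Let $c=\Gamma(u)$, which is positive by Theorem 3. Write $\pi=\pi_c$. This function is finite, nonnegative and convex.

**Step 1: finitely many types.** Fix $\theta_1>\dots>\theta_I$. Let $K$ consist of the vectors $\boldsymbol z$ for which some options $(y_i,t_i)$, satisfying self-selection and participation, have $z_i\le t_i-C(y_i)$ for all $i$. The set $K$ is convex and closed under decreasing coordinates. With $s_i=C(y_i)$,
$$z_i\le t_i-s_i\le\theta_iu(s_i)-s_i. \tag{8}$$
Since $u(s)/s\to0$, the set $K$ is bounded above. Also, a lower bound on $z_i$ confines $(s_i,t_i)$ to a compact set, so $K$ is closed.

Suppose $(\pi(\theta_i))_i\notin K$. Separation gives weights $N_i\ge0$ with
$$\sup_{\boldsymbol z\in K}\sum_iN_iz_i<\sum_iN_i\pi(\theta_i).$$
Because $K$ is bounded above, we can perturb the weights to be positive. Let $\sigma_i$ attain $\pi(\theta_i)$, and put $S=\sum_iN_i\sigma_i$. Theorem 1, or the null menu if $S=0$, gives options with $\sum_iN_i(t_i-s_i)\ge\sum_iN_i\pi(\theta_i)$. This is a contradiction.

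**Step 2: all types.** By Step 1, (8) and a diagonal argument, there are options $(y(\theta),t(\theta))$ for all rational $\theta>0$ satisfying self-selection, participation and $t(\theta)-C(y(\theta))\ge\pi(\theta)$. Define
$$V(\theta)=\sup_{\theta'\in\mathbb Q_{>0}}\{\theta y(\theta')-t(\theta')\}.$$
This function is finite, convex, nondecreasing and nonnegative on $(0,\infty)$. At rational $\theta$, the supremum is attained at $\theta'=\theta$, so $y(\theta)\in\partial V(\theta)$. We claim that
$$\theta y-V(\theta)-C(y)\ge\pi(\theta)\quad\text{for all }\theta>0,\ y\in\partial V(\theta). \tag{9}$$
At the endpoints of $\partial V(\theta)$, this follows by one-sided limits along the rationals. Between them it follows by concavity in $y$.

Offer every option $(C(y),\theta y-V(\theta))$ with $y\in\partial V(\theta)$. By convexity of $V$, all quantities in $D(\theta)=C(\partial V(\theta))$ are optimal for type $\theta$. The map $D$ is nondecreasing and has a closed graph, and (9) is (5).

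It remains to check the limits in Lemma 2. For $s\in D(\theta)$ we have $s\le T(s)\le\theta u(s)$, so $D(\theta)\to0$ as $\theta\to0$. If the slopes of $V$ had a finite limit at infinity, the payment $\theta y-V(\theta)$ would be $o(\theta)$. This contradicts (9), because $\pi(\theta)\ge\theta r(1)/c-1$. Hence $D(\theta)\to\infty$. ∎

### D. Proof of Theorem 5

Put $c=c_J$ and $n=J-1$. Define the prices
$$p_j=1+(c-1)(1+c/n)^{j-1},\qquad j=1,\dots,J.$$
Then $p_1=c$, $p_J=c/(c-1)$, and $p_{j+1}-p_j=c(p_j-1)/n$. Consequently,
$$\frac{p_j}c-1=\frac1n\sum_{k<j}(p_k-1)\le\frac{j-1}n(p_j-1). \tag{10}$$

Let $w(s)\in[0,1]$ be the right derivative of $\ln r(e^x)$ at $x=\ln s$. It is nonincreasing. Put $d_j=\sup\{s>0:w(s)\ge c/p_j\}$, with $\sup\emptyset=0$. The $d_j$ are nondecreasing, and $d_1$ is finite because $u'(\infty)=0$.

The tariff has marginal price $p_j$ on $(b_{j-1},b_j)$, where $b_0=0$ and $b_J=\infty$. Write $\Pi(s)=T(s)-s$, which is increasing. Choose the breakpoints successively so that
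$$\Pi(b_j)=d_{j+1}(p_{j+1}/c-1),\qquad j=1,\dots,n. \tag{11}$$
This identity also holds for $j=0$. If $d_{j+1}=\infty$, set $b_j=\infty$ and stop. Otherwise, (10) and (11) give
$$b_j-b_{j-1}=\frac{d_{j+1}}n+(d_{j+1}-d_j)\frac{p_j/c-1}{p_j-1}\le\frac{jd_{j+1}-(j-1)d_j}n.$$
Hence $b_j\le jd_{j+1}/n$.

We verify (5). We may assume $\pi_c(\theta)>0$. Let $\sigma$ attain it and put $P=\theta u'(\sigma)$, so that $\pi_c(\theta)=\sigma(P/c-1)$ and $P>c$. The one-sided optimality conditions are
$$w(\sigma)\le c/P\le w(\sigma-).$$
Choose $j$ with $p_j<P\le p_{j+1}$, where $p_{J+1}=\infty$. Then $b_{j-1}\le d_j\le\sigma$, and $\sigma\le d_{j+1}$ if $j\le n$. Every optimal purchase $s$ satisfies $s\ge\min\{\sigma,b_j\}$.

- *Case 1: $j\le n$ and $\sigma\ge b_j$.* By (11), $\Pi(s)\ge d_{j+1}(p_{j+1}/c-1)\ge\pi_c(\theta)$.

- *Case 2: $j\le n$ and $\sigma<b_j$.* Here
$$\Pi(s)\ge d_j\Big(\frac{p_j}c-1\Big)+(p_j-1)\Big(\sigma-\frac{j-1}nd_j\Big).$$
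By (10), the coefficient of $d_j$ is nonpositive, so we may replace $d_j$ by $\sigma$. This gives
$$\Pi(s)\ge\sigma\Big(\frac{p_j}c-1+\frac{p_j-1}n\Big)=\sigma\Big(\frac{p_{j+1}}c-1\Big)\ge\pi_c(\theta).$$

- *Case 3: $j=J$.* Concavity and elasticity give $\theta u'(v)\ge\min\{P,P\sigma/v\}$ for all $v>0$. Thus $s\ge\sigma P/p_J$, and
$$\Pi(s)\ge d_J\Big(\frac{p_J}c-1\Big)+(p_J-1)\Big(\frac{\sigma P}{p_J}-d_J\Big)=\frac{\sigma P}c-d_J\ge\pi_c(\theta).$$

Lemma 2 completes the proof. ∎

### E. Proof of Theorem 6

Here $r(s)=s/(1+s)$ and $C(y)=e^y-1$. Fix $0<\alpha\le1/4$ and put $c=1+\alpha$. Then $\pi_c(\theta)=0$ for $\theta\le c$, and $\pi_c(cx^2)=(x-1)^2$ for $x\ge1$.

For a series $z(\xi)=\sum_ne_n\xi^n$ with $e_0=\alpha$, define
$$E[z]=2z(\alpha+\xi-z)-\xi z'(c-z).$$
Its constant term is zero. For $n\ge1$, its $n$th coefficient is
$$2e_{n-1}-(n+2\alpha)e_n+\Big(\frac n2-2\Big)\sum_{k=1}^{n-1}e_ke_{n-k}. \tag{12}$$
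The function $Y(x)=x^2z(1/x)$ satisfies
$$(cx^2-Y)Y'-2(x-1)Y=x^3E[z](1/x). \tag{13}$$

**Step 1: if $Z(\alpha)\ge1$, a convex tariff secures $1/c$.** If $Z(\alpha)=1$, take $e_n=a_n$. Otherwise, truncate the series at the first index $m$ where its partial sum reaches $1$, and reduce the last coefficient so that $z(1)=1$. We have $m\ge3$, because
$$a_0+a_1+a_2\le\tfrac14+\tfrac13+\tfrac5{18}<1.$$
By (6), the coefficient (12) vanishes for $n<m$ and is nonnegative for $n=m$. It is also nonnegative for $n>m$, since then $e_n=0$ and $n\ge4$. In both cases $E[z]\ge0$ on $(0,1)$, and $z$ increases from $\alpha$ to $1$.

By (13), $Y$ increases strictly from $1$ to $\infty$ on $[1,\infty)$. Define $T(0)=0$ and
$$T'(Y(x)-1)=\frac{cx^2}{Y(x)}=\frac c{z(1/x)}.$$
This marginal price increases from $c$ to $c/\alpha$. Types $\theta\le c$ buy nothing, and type $cx^2$ buys $s=Y(x)-1$. By (13),
$$\frac d{dx}\big(T(s)-s\big)=\Big(\frac{cx^2}Y-1\Big)Y'\ge2(x-1).$$
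Integration gives (5), and Lemma 2 applies.

**Step 2: if $Z=Z(\alpha)<1$, then $\Gamma(u)>c$.** Take $e_n=a_n$, so that $E[z]=0$ and $Y(1)=Z$. Let $x(\tau)$ solve the separable equation
$$\frac{dx}{d\tau}=\frac{x\,(c-z(1/x))}{2c},\qquad x(0)=1.$$
It is increasing and at most $e^{\tau/(2c)}$. Put $\sigma(e^{-\tau})=x(\tau)-1$, and $\sigma(q)=0$ for $q>1$. This function is nonincreasing and has a positive, finite integral.

By (13), $d\ln Y/d\tau=(1-1/x)/c=r(\sigma)/c$. Hence $Y=Z\,e^{G_\sigma/c}$. The function $F=Y+x^2-2x$ satisfies $dF/d\tau=x^2-x$, so
$$\frac d{d\tau}\big(e^{-\tau}F\big)=e^{-\tau}(x-Y).$$
Since $F(0)=Z-1$ and $F=O(e^{\tau/c})$, we obtain $\int_0^1(x-Y)\,dq=1-Z$, where $q=e^{-\tau}$. Equivalently,
$$\int\sigma=Z\int C(G_\sigma/c).$$
Thus (2) fails, and Theorem 1 gives $\Gamma(u)>c$.

**Step 3: the numerical bounds.** For $\alpha=1/4$, recursion (6) shows that $a_0,\dots,a_7$ are at least
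$$0.25,\quad0.333,\quad0.222,\quad0.105,\quad0.047,\quad0.024,\quad0.014,\quad0.010.$$
These sum to $1.005$, so $\Gamma(u)\le5/4$ by Step 1.

For $c=6/5$, take $\sigma(q)=(q^{-5/12}-1)^+$, whose integral is $5/7$. On $(0,1)$ we have $G_\sigma/c=\frac56\ln(1/q)-2+2q^{5/12}$. Therefore
$$\int_0^1e^{G_\sigma/c}\,dq=12e^{-2}\sum_{k\ge0}\frac{2^k}{k!\,(2+5k)}>1.62\times1.07>\frac{12}7,$$
where the first six terms suffice. So (2) fails, and $\Gamma(u)>6/5$.

Steps 1 and 2 show that, for $0<\alpha\le1/4$, we have $\Gamma(u)\le1+\alpha$ if and only if $Z(\alpha)\ge1$. Since $\Gamma(u)-1$ lies in this range, the formula follows. Step 1 at $\alpha=\Gamma(u)-1$ gives the tariff. ∎

### F. Proof of Theorem 7

Let $\rho=1-1/e$. The price density below, and the distribution of $w$ in Step 2, are adapted from the minimax-regret pricing problem of Bergemann and Schlag [13].

**Step 1: the guarantee.** Draw $g\in(0,\rho)$ with density $1/(1-g)$, and charge the unit price $\lambda/g$. Each user's demand is monotone in the price, and hence continuous almost everywhere. Expected total demand is therefore continuous in $\lambda$, and it ranges from $\infty$ to $0$. Choose $\lambda$ so that it equals $S$.

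Let $\sigma_i>0$ be a $CP$ quantity, with price $P_i=u_i'(\sigma_i)$. If $g>\lambda/P_i$, the user buys $s\ge\sigma_i$ and, by elasticity, pays $t\ge P_i\sigma_i$. For every $g$ we have $t-\lambda s=(1-g)t\ge0$. Thus
$$\mathbb E[t-\lambda s]\ge P_i\sigma_i(\rho-\lambda/P_i)^+\ge\rho P_i\sigma_i-\lambda\sigma_i.$$
Summing over users gives revenue at least $\rho R^{cp}$.

**Step 2: the upper bound.** Fix integers $m,L\ge2$ and numbers $1+1/m\ge\beta_1>\dots>\beta_m\ge1$. For $j=1,\dots,m$, set
$$w_j=\frac{j\rho}m,\qquad F_j=\frac{e^{-1}}{1-w_j},\qquad f_j=F_j-F_{j-1},$$
with $F_0=0$. Note that $F_m=1$. For $k=1,\dots,L$, group $(j,k)$ has size $f_j$ and utility
$$U_{jk}(s)=\frac{\beta_j}k\,u_0\Big(\frac{ks}{\beta_jw_j}\Big),\qquad U_{jk}'(s)=\min\Big\{\frac1{w_j},\frac{\beta_j}{ks}\Big\}.$$
Let $H=\sum_{k\le L}1/k$, $\bar w=\sum_jf_jw_j$ and $S=\bar wH$. Selling $w_j/k$ at unit price $1/w_j$ shows that $R^{cp}\ge H$.

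Fix any menu and any optimal choices $(s_{jk},t_{jk})$, with the value $(0,0)$ at index $j=m+1$ or $k=L+1$. Marginal utility is strictly decreasing in $j$, so $s_{jk}\ge s_{j+1,k}$. Self-selection then gives
$$s_{jk}-s_{j+1,k}\ge w_j(t_{jk}-t_{j+1,k}).$$
Summation by parts yields
$$\sum_jf_j(t_{jk}-s_{jk})\le\sum_jF_j(1-w_j)(t_{jk}-t_{j+1,k})=\frac{t_{1k}}e. \tag{14}$$
Next apply self-selection between groups $(1,k)$ and $(1,k+1)$, as in (7):
$$\sum_kt_{1k}\le U_{11}(s_{11})+\sum_{k\ge2}\big[kU_{1k}(s_{1k})-(k-1)U_{1,k-1}(s_{1k})\big].$$
Because $su_0'(s)\le1$, the $k$th bracket is at most $\beta_1\ln\frac k{k-1}$. Together with (14), this gives
$$\sum_{j,k}f_jt_{jk}\le\sum_{j,k}f_js_{jk}+\frac{U_{11}(s_{11})+\beta_1\ln L}e.$$

Average over the menu and over the resolution of ties. Feasibility and $f_1\ge1/e$ give $\mathbb E s_{11}\le eH$. By Jensen's inequality, $\mathbb E\,U_{11}(s_{11})=O(\ln H)$ as $L\to\infty$ with $m$ fixed. Hence revenue divided by $R^{cp}$ is at most $\bar w+\beta_1/e+o(1)$, uniformly over randomly assigned menus. Finally, as $m\to\infty$, we have $\beta_1\to1$ and
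$$\bar w\to\int_0^\rho\Big(1-\frac{e^{-1}}{1-w}\Big)dw=\rho-\frac1e.$$
The bound therefore tends to $\rho$. ∎
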